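\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\e}{\bm{e}}
\newcommand{\z}{\bm{z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\PoSat}{\mathsf{PoSat}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}

\title{When Demand Growth Selects the Worst\\ Satisficing User Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with satisficing drivers has many equilibria, and the price of satisficing is defined by the worst of them. We ask which one drivers reach when demand changes slowly, added trips follow the existing path shares, and a driver switches only if the current path takes at least $1+\kappa$ times as long as the new one. Travel times are separable polynomials with nonnegative coefficients, and paths have positive free-flow times. We prove that proportional growth selects, to first order in $\kappa$ and on average over demand levels, the worst equilibrium among those that keep the paths in use acceptable. Proportional decline selects the best. If the perfectly rational path flows are unique and nondegenerate and $\kappa$ is small, growth reaches the globally worst equilibrium exactly, from any initial equilibrium, after a demand increase of $O(\kappa)$. We also determine the price of satisficing of each network to first order, at all but finitely many demand levels. The coefficient of $\kappa$ is the largest time-weighted rate at which growth can force perfectly rational drivers to change paths.
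\\[1em]
\noindent\textbf{Keywords:} bounded rationality; satisficing; equilibrium selection; demand growth
\end{abstract}

\section{Introduction}

A satisficing decision maker, in the sense of \citet{simon}, keeps an alternative that is good enough. \citet{mc} brought this idea into traffic equilibrium, and \citet{diliu} review the literature that followed. In the multiplicative version of the model, a path is acceptable if its travel time is at most $1+\kappa$ times that of a shortest path. A flow that uses only acceptable paths is a \emph{multiplicative satisficing user equilibrium} (MSatUE). For $\kappa=0$ this is the perfectly rational user equilibrium (PRUE), whose travel times are unique.

For $\kappa>0$ there is usually a continuum of equilibria with different total travel times, and the model does not say which will occur. Day-to-day models show that the outcome depends on the past \citep{guoliu,yeyang}. The customary response is to study the best and the worst equilibrium \citep{lou}.

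\citet{tk} call the ratio of the worst MSatUE total travel time to that of PRUE the \emph{price of satisficing} (PoSat). They bound it by comparing a satisficing flow with the PRUE of an increased demand. They ask whether $(1+\kappa)^{n+1}$ is the worst case for polynomials of degree $n$, and they call for network-specific bounds. \citet{cj} have since found the worst case over all congestion games with such costs, for every $\kappa$. It is $1+\sqrt{n\kappa}+O(\kappa)$ for small $\kappa$, and for large $\kappa$ it agrees with the bound of \citet{cks}. For one origin-destination (OD) pair, \citet{ks17} give bounds in terms of the number of nodes. For a fixed network and an additive threshold, \citet{ml} prove that the loss is at most linear in the threshold. These results leave two questions. What determines the price of a given network? And would drivers ever reach the worst equilibrium?

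The main contribution of this paper is to answer both questions, for small $\kappa$, in terms of demand growth. Throughout, travel times are separable polynomials with nonnegative coefficients and paths have positive free-flow times. Demand changes slowly, added trips follow the existing path shares, and drivers switch only for a gain that reaches their threshold. We assume nothing about who moves first. Under proportional growth, our results are as follows.
\begin{enumerate}
\item At all but finitely many demand levels, a network has $\PoSat_\kappa=1+\kappa\chi+o(\kappa)$. Here $\chi$ is the percentage of rational drivers, weighted by trip time, who must change paths per one percent of growth, starting from the least favorable PRUE path flow (Theorem~\ref{thm:price}).
\item If PRUE path flows are unique and nondegenerate and $\kappa$ is small, then after a demand increase of $O(\kappa)$ the traffic pattern \emph{equals} the worst MSatUE, whatever the initial equilibrium was (Theorem~\ref{thm:exact}).
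\item In every network, growth selects the worst MSatUE among those that keep the paths in use acceptable, to first order in $\kappa$ and on average over demand levels (Theorem~\ref{thm:general}). An example shows that the restriction on paths cannot be dropped. A short spell of growth from a suitable PRUE approaches the unrestricted first-order worst case (Corollary~\ref{cor:global}).
\item For every $\kappa$, growth from a PRUE comes arbitrarily close to the worst case over all networks (Theorem~\ref{thm:universal}). For small $\kappa$, some networks lose a fraction of order $\sqrt\kappa$ on average over a doubling of demand, whereas fixed common perception errors lose at most $2\kappa$ (Theorem~\ref{thm:average}).
\end{enumerate}
Theorems~\ref{thm:price}--\ref{thm:general} are proved for general demand changes. The quantity that drivers end up maximizing is their travel time weighted by the growth rates of the OD pairs. In particular, proportional decline selects the best equilibrium in the same senses.

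The mechanism can be described briefly. Paths that must lose share are pushed to the upper edge of the indifference band, because nobody leaves them earlier. Paths that must gain share stay at the lower edge. To first order, total travel time is a linear function of these positions in the band, and its coefficients turn out to be the same losses of share. Growth therefore puts each path where it does the most harm.

Several of our tools come from elsewhere. The idea of relating satisficing to increased demand is due to \citet{tk}, and \citet{efo} showed that a small increase can force a large change of path flows. Our first-order expansion is in the spirit of classical sensitivity analysis \citep{tf}. An indifference band acts like dry friction, and our dynamics are modeled on sweeping processes and rate-independent systems \citep{moreau,mr}. From that field we borrow the energy balance, the principle of maximum dissipation, and the construction of solutions by vanishing viscosity \citep{em}. Finite-time convergence of polyhedral sweeping processes is studied by \citet{gmr}. To our knowledge, the link between these dynamics and the worst-case total travel time is new.

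Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:inertia} defines the dynamics. Section~\ref{sec:main} contains the main results. Section~\ref{sec:all} treats worst cases over all networks, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Definitions}\label{sec:notation}

Vectors are in boldface, $|\cdot|$ is the Euclidean norm, and $[x]_+=\max\{x,0\}$. Constants hidden in $O(\cdot)$ may depend on the network and the demand, but not on the choice of a satisficing flow.

\subsection{Traffic Flows and Travel Time Functions}

Each OD pair $w$ of a finite directed graph has a nonempty finite set $\Pc_w$ of paths, and $\Pc$ is the disjoint union of these sets. Whenever $p$, $q$ and $w$ appear together, we understand that $p,q\in\Pc_w$. A path flow $\f$ puts the flow $v_a(\f)=\sum_{p\ni a}f_p$ on arc $a$. The arc travel time $t_a(v_a)$ is a polynomial with nonnegative coefficients and degree at most $n$, where $n\ge1$. The path travel times, the total travel time and the Beckmann potential are
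\[
c_p(\f)=\sum_{a\in p}t_a(v_a(\f)),\qquad C(\f)=\bc(\f)^\top\f,\qquad \Phi(\f)=\sum_a\int_0^{v_a(\f)}t_a(u)\dd u .
\]
The potential is convex on nonnegative flows, with gradient $\bc$. We assume $c_{\min}=\min_p c_p(\bm 0)>0$.

An arc is \emph{congestible} if $t_a$ is not constant. Such an arc has $t_a'(v)>0$ for $v>0$. Let $B$ be the incidence matrix of congestible arcs and paths, so that $B\f$ lists the flows on these arcs. A vector $\h\in\mathbb R^{\Pc}$ is \emph{balanced} if $\sum_{p\in\Pc_w}h_p=0$ for all $w$. The unit vector of path $p$ is $\e_p$.

The demands $Q_w(s)$ are polynomials in a \emph{level} $s$ and are positive on an interval $I=[s_0,s_1]$. The feasible set at level $s$ is
\[
\bm F(s)=\Big\{\f\ge\bm0:\ \sum_{p\in\Pc_w}f_p=Q_w(s)\ \ \forall w\Big\}.
\]
The \emph{share} of path $p$ is $\pi_p=f_p/Q_w(s)$. The growth rate of OD pair $w$ is $\gamma_w=Q_w'/Q_w$, and $\Gamma=\Gamma(s)$ is the diagonal matrix with entry $\gamma_w(s)$ for each $p\in\Pc_w$.

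\subsection{Satisficing and Perfectly Rational User Equilibria}

\begin{definition}[Multiplicative Satisficing]
A path $p$ is \emph{acceptable} under $\f$ if $c_p(\f)\le(1+\kappa)c_q(\f)$ for all $q\in\Pc_w$. A flow $\f\in\bm F(s)$ is a \emph{$\kappa$-MSatUE} if every path with $f_p>0$ is acceptable. The set of these flows is $\Psi_\kappa(s)$, and the members of $\Psi_0(s)$ are the \emph{PRUE} flows.
\end{definition}

This condition is closed in $(\kappa,s,\f)$. The PRUE flows are the minimizers of $\Phi$ on $\bm F(s)$ \citep{bmw}. By strict convexity on congestible arcs, they all have the same vector $\bv^0(s)=B\f$, which is therefore continuous in $s$. They also share the path times $\bc^0(s)$, the total travel time $C^0(s)$ and the potential $\Phi^0(s)$. Let $\mu_w(s)=\min_{p\in\Pc_w}c_p^0(s)$, and let $\Pc^0(s)$ be the set of paths attaining these minima. Then
\begin{equation}\label{eq:prue}
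\Psi_0(s)=\{\f\in\bm F(s):\ B\f=\bv^0(s),\ \ f_p=0\ \ \forall p\notin\Pc^0(s)\}.
\end{equation}
Convexity gives $\Phi^0(s')-\Phi^0(s)\ge\sum_w\mu_w(s)(Q_w(s')-Q_w(s))$. Exchanging $s$ and $s'$ and using continuity, we obtain the known formula \citep[see][for one OD pair]{cds}
\begin{equation}\label{eq:envelope}
\frac{\dd\Phi^0}{\dd s}=\sum_w\mu_w(s)Q_w'(s).
\end{equation}

\subsection{Price of Satisficing and Excess Travel Time}

The price of satisficing at level $s$ is $\PoSat_\kappa(s)=\max_{\f\in\Psi_\kappa(s)}C(\f)/C^0(s)$. We work with the \emph{growth-weighted excess travel time}
\[
J_s(\f)=\sum_w\gamma_w(s)\sum_{p\in\Pc_w}f_p\big(c_p(\f)-\mu_w(s)\big).
\]
The demand is \emph{proportional} if all $\gamma_w$ equal a common $\gamma$. Then $J_s(\f)=\gamma(s)(C(\f)-C^0(s))$. So a maximizer of $J_s$ on $\Psi_\kappa(s)$ is a worst equilibrium when $\gamma>0$ and a best equilibrium when $\gamma<0$. By \emph{proportional growth} we mean $Q_w(s)=sQ_w(1)$ with $s_0>0$, for which $\gamma=1/s$.

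\section{User Equilibrium with Inertia}\label{sec:inertia}

One switch may trigger others before demand has changed noticeably. We therefore use a clock $\tau$ that can run while $s$ stands still. A dot denotes $\dd/\dd\tau$.

\begin{definition}[History]
For $\kappa>0$, a \emph{$\kappa$-history} is a Lipschitz curve $\tau\mapsto(s(\tau),\f(\tau))$ with $\f(\tau)\in\bm F(s(\tau))$, together with bounded measurable switching rates $\sigma_{pq}(\tau)\ge0$. The level $s(\tau)$ is nondecreasing, starts at $s_0$, and reaches $s_1$, at which time the curve ends. We require:
\begin{itemize}
\item[(H1)] $\dot\f=\dot s\,\Gamma\f+\sum_{p,q}\sigma_{pq}(\e_q-\e_p)$ for almost every $\tau$;
\item[(H2)] $\sigma_{pq}>0$ implies $c_p(\f)\ge(1+\kappa)c_q(\f)$, for almost every $\tau$;
\item[(H3)] for each $s\in I$, the first flow visited at level $s$, denoted $\f^\kappa(s)$, belongs to $\Psi_\kappa(s)$.
\end{itemize}
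\end{definition}

Condition (H1) says that shares change only through switching. It holds if the same people travel more often, or if each newcomer copies a random traveler of the same OD pair. Condition (H2) is inertia: nobody moves for a gain below the threshold. Condition (H3) says that demand changes slowly enough for dissatisfied drivers to adjust. Note that $\f(\tau)=\f^\kappa(s(\tau))$ whenever $\dot s(\tau)>0$.

\begin{lemma}\label{lem:exist}
Every flow in $\Psi_\kappa(s_0)$ is the starting point of a $\kappa$-history.
\end{lemma}

Appendix~\ref{app:exist} proves this by taking the slow-demand limit of a standard day-to-day process. Along a history, define the total saving of the switchers and the potential gap by
\[
S(\tau)=\int_0^\tau\sum_{p,q}\sigma_{pq}\big(c_p(\f)-c_q(\f)\big)\dd\tau',\qquad E(\tau)=\Phi(\f(\tau))-\Phi^0(s(\tau))\ge0 .
\]
By (H2),
\begin{equation}\label{eq:saving}
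\dot S\ge\kappa\sum_{p,q}\sigma_{pq}c_q(\f)\ge\kappa c_{\min}\sum_{p,q}\sigma_{pq}.
\end{equation}

\begin{theorem}\label{thm:identity}
For every $\kappa>0$, every $\kappa$-history and every $\tau$,
\begin{equation}\label{eq:identity}
\int_{s_0}^{s(\tau)}J_s(\f^\kappa(s))\dd s=S(\tau)+E(\tau)-E(0).
\end{equation}
Moreover, $E(\tau)\le\kappa C(\f(\tau))$ whenever $\f(\tau)$ is a $\kappa$-MSatUE.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
By (H1), the derivative of $\Phi(\f)$ is $\dot s\,\bc(\f)^\top\Gamma\f-\dot S$. With \eqref{eq:envelope} this gives $\dot E=\dot s\,J_s(\f)-\dot S$. Integrating and changing variables from $\tau$ to $s$ yields \eqref{eq:identity}. For $\f\in\Psi_\kappa(s)$ and $\f^0\in\Psi_0(s)$, convexity gives
\[
E\le\bc(\f)^\top(\f-\f^0)\le C(\f)-\sum_wQ_w\min_{q\in\Pc_w}c_q(\f)\le\kappa C(\f).\qedhere
\]
\end{proof}

Thus, under proportional growth from a PRUE, the cumulative excess $\int(C(\f^\kappa)-C^0)\dd s/s$ is at least the total time saved by the switchers. It is never negative, although individual satisficing equilibria can be better than PRUE.

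\section{Selection of the Worst Equilibrium}\label{sec:main}

We first determine how large $J_s$ can be, and then compare this value with what histories produce.

\subsection{Lessons from Sensitivity Analysis}

For $\g\in\bm F(s)$, let $\bth=\bth(\g)$ have entries $\theta_a=t_a(v_a(\g))-t_a(v_a^0(s))$ for the congestible arcs. Then $\bc(\g)=\bc^0+B^\top\bth$. If $\h$ is balanced and supported on $\Pc^0(s)$, then $(\bc^0)^\top\h=0$, and so
\begin{equation}\label{eq:transfer}
\bth^\top B\h=\bc(\g)^\top\h .
\end{equation}
The next lemma is a multiplicative, arc-level counterpart of the linear bound of \citet{ml}.

\begin{lemma}\label{lem:stable}
There is a constant $L$ such that, for all $s\in I$, $0<\kappa\le1$ and $\g\in\Psi_\kappa(s)$,
\[
|\bth|\le L\kappa,\qquad|B\g-\bv^0|\le L\kappa^{1/n},\qquad|J_s(\g)|\le L\kappa,
\]
and every path used by $\g$ has $c^0_p\le\mu_w+L\kappa$. Hence, for fixed $s$ and small $\kappa$, the flow $\g$ is supported on $\Pc^0(s)$. Whenever it is so supported,
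\begin{equation}\label{eq:gap}
\Phi(\g)-\Phi^0(s)\le\bth^\top(B\g-\bv^0)=O(\kappa^{1+1/n}).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
As $\h$ ranges over balanced vectors, $(\h,B\h)$ takes finitely many sign patterns. Fix one representative of each pattern. Take $\f\in\Psi_0(s)$, and let $\h$ represent the pattern of $\g-\f$. If $h_p<0$, then $f_p>0$, so $(\bc^0)^\top\h\ge0$. If $h_p>0$, then $g_p>0$, so $\bc(\g)^\top\h\le\kappa c_{\max}\sum_p[h_p]_+$, where $c_{\max}$ bounds the path times of all feasible flows on $I$. Subtracting gives
\[
\sum_a\theta_a(B\h)_a\le\kappa c_{\max}\sum_p[h_p]_+ .
\]
Each $\theta_a$ has the sign of $(B\h)_a$. As there are finitely many representatives, $|\bth|=O(\kappa)$ uniformly in $s$.

If $t_a$ contains a term $bv^m$ with $b>0$ and $1\le m\le n$, then $|\theta_a|\ge b|v_a(\g)-v_a^0|^m$. This gives the second bound. All path times, and hence their minima, differ from the PRUE values by $O(\kappa)$. So a path used by $\g$ has both $c_p(\g)$ and $c_p^0$ within $O(\kappa)$ of $\mu_w$, which gives the next two claims. Finally, \eqref{eq:gap} follows from $\Phi(\g)-\Phi^0\le\bc(\g)^\top(\g-\f)$ and \eqref{eq:transfer}.
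\end{proof}

We call $s\in(s_0,s_1)$ \emph{regular} if, on a neighborhood of $s$, the function $\bv^0$ is twice continuously differentiable, the set $\Pc^0$ is constant, and the family of supports of PRUE flows is constant. All but finitely many levels are regular. Indeed, these objects are semialgebraic in $s$ by the Tarski--Seidenberg theorem. A semialgebraic subset of the line is a finite union of points and intervals, and a semialgebraic function of one variable is smooth off a finite set \citep{bcr}.

At a regular level, put
\[
\z_s(\f)=\frac{\dd\bv^0}{\dd s}-B\Gamma\f .
\]
This is the part of the change in PRUE arc flows that is not obtained by keeping the shares of $\f$ fixed. The following lemma shows that the same vector governs the cost of satisficing.

\begin{lemma}\label{lem:reciprocity}
Fix a regular level $s$. Then $J_s(\g)=-\bth^\top\z_s(\g)+O(\kappa^2)$ for $\g\in\Psi_\kappa(s)$ as $\kappa\to0$.
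\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reciprocity}]
For small $\kappa$, the flow $\g$ is supported on $\Pc^0(s)$, so $J_s(\g)=\bth^\top B\Gamma\g$. It remains to show that $\bth^\top\dd\bv^0/\dd s=O(\kappa^2)$. Let $\h=\g-\f$ with $\f\in\Psi_0(s)$. Since $\Pc^0$ is locally constant, $\bc^0(s')^\top\h=0$ for all $s'$ near $s$. Differentiating gives
\[
\sum_a t_a'(v_a^0)\,(B\h)_a\,\frac{\dd v_a^0}{\dd s}=0 .
\]
If $v_a^0(s)=0$, then $v_a^0$ has a minimum at $s$ and its derivative vanishes. Otherwise $t_a'(v_a^0)>0$, so Lemma~\ref{lem:stable} gives $(B\h)_a=O(\kappa)$ and $\theta_a=t_a'(v_a^0)(B\h)_a+O(\kappa^2)$. The claim follows.
\end{proof}

\subsection{Changed Travel Demands and the Rerouting Rate}

We measure a balanced change of path flows by the total trip time of the drivers who move:
\[
\|\h\|_s=\frac12\sum_w\mu_w(s)\sum_{p\in\Pc_w}|h_p| .
\]

\begin{definition}[Rerouting Rate]
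Let $s$ be regular and $\f\in\Psi_0(s)$. Let $\bm H_s(\f)$ be the cone of balanced vectors $\h$ that are supported on $\Pc^0(s)$ and have $h_p\ge0$ whenever $f_p=0$. Define
\begin{equation}\label{eq:lp}
\chi_s(\f)=\min\{\|\h\|_s:\ \h\in\bm H_s(\f),\ B\h=\z_s(\f)\},\qquad \bar\chi(s)=\sup_{\f\in\Psi_0(s)}\chi_s(\f).
\end{equation}
\end{definition}

The constraints of this linear program say that $\f+\delta(\Gamma\f+\h)$ satisfies \eqref{eq:prue} at level $s+\delta$, up to $O(\delta^2)$. So $\chi_s(\f)$ is the least rate of rerouting that keeps rational drivers in equilibrium. It does not involve $\kappa$.

\begin{lemma}\label{lem:lower}
Let $s$ be regular and $\f\in\Psi_0(s)$. The program in \eqref{eq:lp} is feasible, and there are $\g^\kappa\in\Psi_\kappa(s)$ with $\g^\kappa\to\f$ and $\liminf_{\kappa\to0}J_s(\g^\kappa)/\kappa\ge\chi_s(\f)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
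Put $\delta=\kappa^{1/(2n)}$ and $\kappa'=(1-\sqrt\delta)\kappa$, with $\kappa$ small. By regularity, the flows in $\Psi_0(s-\delta)$ that vanish wherever $\f$ does form a nonempty polyhedron. Its constraint matrix does not depend on $\delta$, and $\f$ violates its constraints by $O(\delta)$. For a fixed matrix, the distance to a nonempty polyhedron is at most a constant times the violation \citep{hoffman}. So the polyhedron contains a flow $\f^-=\f+O(\delta)$. Let $\tilde\f\in\bm F(s)$ have the same shares as $\f^-$. Then $\tilde\f=\f^-+\delta\Gamma\f+O(\delta^2)$, and hence
\begin{equation}\label{eq:scaled}
B\tilde\f=\bv^0(s)-\delta\z_s(\f)+O(\delta^2).
\end{equation}

Let $\g=\g^\kappa$ minimize $\Phi(\g)+\kappa'\|\g-\tilde\f\|_s$ over $\bm F(s)$. Since $\f$ minimizes $\Phi$, we have $\|\g-\tilde\f\|_s\le\|\f-\tilde\f\|_s=O(\delta)$. So $\g=\f+O(\delta)$, and $c_q(\g)\ge(1-\sqrt\delta)\mu_w$ for all $q$. Moving a little flow from a used path $p$ to a path $q$ cannot lower the objective, so
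\[
c_p(\g)\le c_q(\g)+\kappa'\mu_w\le(1+\kappa)c_q(\g).
\]
Thus $\g\in\Psi_\kappa(s)$. Moving from $\g$ toward $\tilde\f$ cannot lower the objective either. For $\h=(\g-\tilde\f)/\delta$, this gives $-\bc(\g)^\top\h\ge\kappa'\|\h\|_s$.

The vectors $\h$ are bounded. By Lemma~\ref{lem:stable} and \eqref{eq:scaled}, they lie in $\bm H_s(\f)$ and satisfy $B\h=\z_s(\f)+O(\delta)$. Every limit point is therefore feasible in \eqref{eq:lp}, and $\liminf\|\h\|_s\ge\chi_s(\f)$. Also $\z_s(\g)=B\h+O(\delta)$. So Lemma~\ref{lem:reciprocity} and \eqref{eq:transfer} give
\[
J_s(\g)=-\bc(\g)^\top\h+o(\kappa)\ge\kappa'\|\h\|_s+o(\kappa).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
Let $s$ be regular, $\f\in\Psi_0(s)$, and $\g^\kappa\in\Psi_\kappa(s)$ along a sequence $\kappa\to0$. Suppose that $\z_s(\g^\kappa)\to\z_s(\f)$ and that, eventually, every path used by $\f$ is acceptable under $\g^\kappa$. Then $\limsup J_s(\g^\kappa)/\kappa\le\chi_s(\f)$. Both hypotheses hold if $\g^\kappa\to\f$.
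\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\h$ be optimal in \eqref{eq:lp}, and let $m_w=\min_{q\in\Pc_w}c_q(\g^\kappa)=\mu_w+O(\kappa)$. Lemma~\ref{lem:reciprocity} and \eqref{eq:transfer} give $J_s(\g^\kappa)=-\bc(\g^\kappa)^\top\h+o(\kappa)$. A path with $h_p<0$ is used by $\f$, and so is acceptable. Therefore
\[
-\bc(\g^\kappa)^\top\h=\sum_w\sum_{p\in\Pc_w}\big(c_p(\g^\kappa)-m_w\big)(-h_p)\le\kappa\sum_wm_w\sum_{p\in\Pc_w}[-h_p]_+=\kappa\chi_s(\f)+O(\kappa^2).
\]
If $\g^\kappa\to\f$, then $\z_s(\g^\kappa)\to\z_s(\f)$, and $\g^\kappa$ eventually uses every path that $\f$ uses.
\end{proof}

\begin{theorem}\label{thm:price}
At every regular level $s$, and hence at all but finitely many levels,
\[
\max_{\g\in\Psi_\kappa(s)}J_s(\g)=\kappa\bar\chi(s)+o(\kappa)\qquad\text{as }\kappa\to0 .
\]
In particular, with $\bar\chi$ computed for proportional growth,
\[
\PoSat_\kappa(s)=1+\kappa\,\frac{s\,\bar\chi(s)}{C^0(s)}+o(\kappa).
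\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Lemma~\ref{lem:lower} gives the lower bound, and with Lemma~\ref{lem:stable} it shows $\bar\chi(s)\le L$. Every sequence of maximizers with $\kappa\to0$ has a subsequence converging to a PRUE flow. Lemma~\ref{lem:upper} then gives the upper bound.
\end{proof}

Under proportional growth, $\z_s(\f)=s\,\frac{\dd}{\dd s}(\bv^0/s)$ for every PRUE flow. So, at a regular level, satisficing is harmless to first order exactly when the congestible arc flows per unit of demand are stationary in $s$.

\subsection{Cases with Unique Path Flows}

\begin{theorem}\label{thm:exact}
Suppose that, throughout $I$,
\begin{itemize}
\item[(a)] the set $\Pc^0$ is constant, and the PRUE path flow $\f^0(s)$ is unique and positive on $\Pc^0$;
\item[(b)] if an OD pair has two or more paths in $\Pc^0$, the PRUE share of each has nonzero derivative in $s$.
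\end{itemize}
Then there are $\kappa_0,K>0$ such that the following holds for $0<\kappa\le\kappa_0$. For each $s\in I$, the function $J_s$ has a unique maximizer $\g^\kappa(s)$ on $\Psi_\kappa(s)$, and every $\kappa$-history satisfies
\[
\f^\kappa(s)=\g^\kappa(s)\qquad\text{for all }s\in[s_0+K\kappa,\,s_1].
\]
Under proportional growth, therefore, $C(\f^\kappa(s))=\PoSat_\kappa(s)\,C^0(s)$ at these levels.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We take $\kappa$ small. All estimates are uniform in $s$ because $I$ is compact.

\emph{Step 1: the candidate.} Let $\bm H$ be the space of balanced vectors supported on $\Pc^0$, and put
\[
\langle\h,\h'\rangle_s=\sum_at_a'(v_a^0(s))(B\h)_a(B\h')_a,\qquad|\h|_s=\langle\h,\h\rangle_s^{1/2}.
\]
By (a), congestible arcs on paths of $\Pc^0$ have $t_a'(v_a^0)>0$. Also $B$ is injective on $\bm H$, since otherwise \eqref{eq:prue} would contain a second flow. So the form is positive definite on $\bm H$.

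The derivative of $c_q-c_p$ at $\f^0$ in direction $\h$ is $\langle\h,\e_q-\e_p\rangle_s$. The implicit function theorem, applied to the equations $c_p=c_q$ on $\Pc^0$, shows that $\f^0$ is smooth, so (b) is meaningful. Differentiating these equations gives $\langle\h,\dd\f^0/\dd s\rangle_s=0$ for all $\h\in\bm H$.

Let $\h^0=\dd\f^0/\dd s-\Gamma\f^0\in\bm H$. Its entries are $Q_w$ times the derivatives of the shares. Let $\mathcal L$ be the set of pairs $(p,q)$ in a common OD pair with $h_p^0<0<h_q^0$. By (b), $\mathcal L$ does not depend on $s$, and the vectors $\e_q-\e_p$ with $(p,q)\in\mathcal L$ span $\bm H$. Moreover,
\[
\h^0=\sum_{(p,q)\in\mathcal L}\beta_{pq}(\e_q-\e_p),\qquad\beta_{pq}=\frac{|h_p^0|\,h_q^0}{\sum_{q'\in\Pc_w}[h^0_{q'}]_+}>0 .
\]
Put $\ell_{pq}=(1+\kappa)c_q-c_p$. In each OD pair, $\mathcal L$ is a complete bipartite graph. The equations $\ell_{pq}=0$ on a spanning tree imply all the others, and the tree edges give a basis of $\bm H$. The implicit function theorem therefore yields $\g^\kappa(s)\in\f^0(s)+\bm H$, smooth in $(s,\kappa)$, with
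\begin{equation}\label{eq:candidate}
\ell_{pq}(\g^\kappa)=0\ \text{ on }\mathcal L,\qquad\g^\kappa=\f^0+O(\kappa),\qquad\frac{\dd\g^\kappa}{\dd s}=\Gamma\g^\kappa+\h^0+O(\kappa).
\end{equation}
Paths outside $\Pc^0$ are slower by a fixed margin, so $\g^\kappa(s)\in\Psi_\kappa(s)$.

\emph{Step 2: the candidate is the unique maximizer.} Let $\g=\g^\kappa+\bd$ with $\bd\in\bm H$ and $\bd=O(\kappa)$. The derivative of $J_s$ at $\f^0$ in direction $\bd$ is $\langle\bd,\Gamma\f^0\rangle_s=-\langle\bd,\h^0\rangle_s$, and that of $\Phi$ is zero. The segment from $\g^\kappa$ to $\g$ lies within $O(\kappa)$ of $\f^0$. Hence, for $p,q\in\Pc^0$,
\begin{align}
\ell_{pq}(\g)-\ell_{pq}(\g^\kappa)&=\langle\bd,\e_q-\e_p\rangle_s+O(\kappa|\bd|_s),\label{eq:ell}\\
J_s(\g)-J_s(\g^\kappa)&=-\langle\bd,\h^0\rangle_s+O(\kappa|\bd|_s),\label{eq:J}\\
\Phi(\g)-\Phi(\g^\kappa)&=O(\kappa|\bd|_s).\label{eq:Phi}
\end{align}
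Every $\g\in\Psi_\kappa(s)$ has this form, by Lemma~\ref{lem:stable}, the positive slopes and the injectivity of $B$. Such a $\g$ uses all of $\Pc^0$, so $\ell_{pq}(\g)\ge0$ on $\mathcal L$. Applying \eqref{eq:ell} twice, we obtain
\begin{align}
\langle\bd,\h^0\rangle_s&=\sum_{\mathcal L}\beta_{pq}|\ell_{pq}(\g)|+O(\kappa|\bd|_s)\notag\\
&=\sum_{\mathcal L}\beta_{pq}\big|\langle\bd,\e_q-\e_p\rangle_s\big|+O(\kappa|\bd|_s)\ \ge\ 3\alpha|\bd|_s\label{eq:sharp}
\end{align}
for a constant $\alpha>0$, because the last sum is a norm on $\bm H$. By \eqref{eq:J}, $J_s(\g)\le J_s(\g^\kappa)-2\alpha|\bd|_s$.

\emph{Step 3: a history stays near the candidate.} By \eqref{eq:gap} and Step~2, $E=O(\kappa^2)$ at each $\f^\kappa(s)$. By \eqref{eq:identity}, $E$ does not increase while $s$ stands still. So $E=O(\kappa^2)$ at all times, and by compactness $\f(\tau)$ is uniformly close to $\f^0(s(\tau))$.

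Then (H2) forbids switches from $\Pc^0$ to its complement. The complement starts empty, so it stays empty and sends no flow to $\Pc^0$. Any switches inside it cancel, contribute nothing to $\dot\f$ or $\dot S$, and may be discarded. Thus $\f-\f^0\in\bm H$, and Taylor's formula gives $E\ge\frac14|\f-\f^0|_s^2$. Consequently $\bd(\tau)=\f(\tau)-\g^\kappa(s(\tau))$ lies in $\bm H$ and is $O(\kappa)$.

\emph{Step 4: a history reaches the candidate.} By (H1) and \eqref{eq:candidate},
\[
\dot\bd=-\dot s\,(\h^0+O(\kappa))+\sum_{p,q}\sigma_{pq}(\e_q-\e_p).
\]
If $\dot s>0$, then \eqref{eq:sharp} applies. If $\sigma_{pq}>0$, then $\ell_{pq}(\f)\le0\le\ell_{pq}(\g^\kappa)$, and \eqref{eq:ell} gives $\langle\bd,\e_q-\e_p\rangle_s\le O(\kappa|\bd|_s)$. The dependence of the norm on $s$ contributes $O(\kappa)\dot s$ to the derivative of $|\bd|_s$. Using \eqref{eq:saving}, we find a constant $M$ such that
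\[
\frac{\dd}{\dd\tau}|\bd|_s\le-2\alpha\dot s+M\dot S
\]
almost everywhere on $\{\bd\ne\bm0\}$.

Let $D=\Phi(\f)-\Phi(\g^\kappa)$. From (H1), \eqref{eq:candidate} and $(\bc^0)^\top\h^0=0$, we get $\dot D=-\dot S+O(\kappa)\dot s$. The Lipschitz function $V=|\bd|_s+MD$ satisfies $\frac12|\bd|_s\le V\le2|\bd|_s$ by \eqref{eq:Phi}. It also satisfies $\dot V\le-\alpha\dot s$ almost everywhere on $\{V>0\}$. Since $V(0)=O(\kappa)$, it vanishes once $s\ge s_0+K\kappa$ for a suitable $K$.
\end{proof}

The proof also identifies the worst equilibrium under proportional growth. Paths that gain share are shortest, and paths that lose share take exactly $1+\kappa$ times as long. Under the hypotheses of the theorem, these equations replace the nonconvex worst-case problem.

\subsection{General Cases}

We now allow nonunique path flows, unused shortest paths, and paths that enter or leave use.

\begin{theorem}\label{thm:general}
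For a $\kappa$-history, let $U_\kappa(s)$ be the maximum of $J_s$ over one of the following subsets of $\Psi_\kappa(s)$:
\begin{itemize}
\item[(i)] the flows within distance $r_\kappa$ of $\f^\kappa(s)$, where $r_\kappa\to0$ arbitrarily slowly;
\item[(ii)] if demand is proportional, the flows under which all paths used by $\f^\kappa(s)$ are acceptable;
\item[(iii)] if the PRUE path flow is unique for almost every $s$, all of $\Psi_\kappa(s)$.
\end{itemize}
Then $U_\kappa(s)\ge J_s(\f^\kappa(s))$ and, uniformly over histories as $\kappa\to0$,
\begin{equation}\label{eq:selection}
\int_I\big(U_\kappa(s)-J_s(\f^\kappa(s))\big)\dd s=o(\kappa).
\end{equation}
Moreover, every sequence of histories with $\kappa\to0$ has a subsequence along which $\f^\kappa(s)\to\f^0(s)\in\Psi_0(s)$ for every $s$, and $J_s(\f^\kappa(s))/\kappa\to\chi_s(\f^0(s))$ in $L^1(I)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
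Each subset contains $\f^\kappa(s)$. All integrands below are measurable, being semialgebraic functions of $s$ and of Borel functions of $s$. It suffices to prove the conclusions along a subsequence of an arbitrary sequence of histories.

\emph{Step 1: compactness.} By Theorem~\ref{thm:identity} and Lemma~\ref{lem:stable}, $S(\tau)+E(\tau)=O(\kappa)$ for all $\tau$. By \eqref{eq:saving}, the total amount of switching is bounded. The shares of $\f^\kappa(\cdot)$ thus have uniformly bounded variation. By Helly's selection theorem, a subsequence converges pointwise to shares $\pi_p^0(\cdot)$ of bounded variation. The corresponding flow $\f^0(s)$ is a PRUE for every $s$.

\emph{Step 2: the excess pays for all rerouting.} Since $E\to0$ uniformly, compactness gives $\bc(\f(\tau))-\bc^0(s(\tau))\to\bm0$ uniformly in $\tau$. So \eqref{eq:saving} and (H1) yield
\[
\frac{\dot S}{\kappa}\ge(1-o(1))\sum_{p,q}\sigma_{pq}\mu_w\ge\frac{1-o(1)}2\sum_w\mu_wQ_w\sum_{p\in\Pc_w}|\dot\pi_p| .
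\]
By \eqref{eq:gap}, $E(0)=o(\kappa)$. Total variation is lower semicontinuous under pointwise convergence. Hence \eqref{eq:identity} gives, for every division of $I$ into finitely many intervals $I_i$,
\begin{equation}\label{eq:variation}
\liminf\frac1\kappa\int_IJ_s(\f^\kappa(s))\dd s\ge\frac12\sum_i\sum_w\Big(\min_{I_i}\mu_wQ_w\Big)\sum_{p\in\Pc_w}\operatorname{Var}_{I_i}\pi_p^0 .
\end{equation}
Let $h_p(s)=Q_w(s)\dd\pi^0_p/\dd s$, which exists almost everywhere. The variation of a function is at least the integral of the absolute value of its derivative. Refining the division, we see that the left side of \eqref{eq:variation} is at least $\int_I\|\h(s)\|_s\dd s$.

\emph{Step 3: the rerouting is feasible.} At a regular level where it exists, $\h=\dd\f^0/\dd s-\Gamma\f^0$ is balanced and satisfies $B\h=\z_s(\f^0(s))$. If $f_p^0(s)=0$, then $\pi_p^0$ has a minimum at $s$, so $h_p=0$. Thus $\h$ is feasible in \eqref{eq:lp}, and
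\begin{equation}\label{eq:liminf}
\liminf\frac1\kappa\int_IJ_s(\f^\kappa(s))\dd s\ge\int_I\chi_s(\f^0(s))\dd s .
\end{equation}

\emph{Step 4: no competitor is worse.} For almost every $s$, the maximizers defining $U_\kappa(s)$ satisfy the hypotheses of Lemma~\ref{lem:upper} with $\f=\f^0(s)$. In cases (i) and (iii), they converge to $\f^0(s)$. In case (ii), $\z_s(\g)$ depends only on $B\g$, which tends to $\bv^0$, and every path used by $\f^0(s)$ is eventually used by $\f^\kappa(s)$. Since $U_\kappa\le L\kappa$, dominated convergence gives
\[
\int_I\big[U_\kappa(s)/\kappa-\chi_s(\f^0(s))\big]_+\dd s\to0 .
\]
Together with \eqref{eq:liminf}, this proves \eqref{eq:selection}. It also shows that the positive part of $J_s(\f^\kappa)/\kappa-\chi_s(\f^0)$ tends to zero in $L^1$. By \eqref{eq:liminf}, so does the negative part.
\end{proof}

When path flows are not unique, the starting point matters. A suitable start recovers the global value of Theorem~\ref{thm:price}.

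\begin{corollary}\label{cor:global}
Let $s$ be regular and $\epsilon>0$. There is $\f\in\Psi_0(s)$ with the following property. For all small $\delta>0$, and all $\kappa$ small enough in terms of $\delta$, every $\kappa$-history on $[s,s+\delta]$ that starts at $\f$ satisfies
\[
\frac1\delta\int_s^{s+\delta}J_u(\f^\kappa(u))\dd u\ge\kappa\,(\bar\chi(s)-\epsilon).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Choose $\f$ with $\chi_s(\f)>\bar\chi(s)-\epsilon$. Let $A_\delta\le L$ be the lower limit, as $\kappa\to0$ and over all such histories, of the left side divided by $\kappa$. Take a convergent sequence of histories attaining it, and put $h^\delta_p=Q_w(s)(\pi_p^0(s+\delta)-\pi_p^0(s))/\delta$. Inequality \eqref{eq:variation} with one interval gives $A_\delta\ge(1-o(1))\|\h^\delta\|_s$ as $\delta\to0$. So $\h^\delta$ is bounded, and $\f^0(s+\delta)=\f+\delta(\Gamma\f+\h^\delta)+O(\delta^2)$. Hence $B\h^\delta=\z_s(\f)+O(\delta)$. Since $\h^\delta\in\bm H_s(\f)$, every limit point is feasible in \eqref{eq:lp}, and $\liminf_{\delta\to0}A_\delta\ge\chi_s(\f)$.
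\end{proof}

\subsection{Illustrative Examples}

Both examples have one OD pair with demand $s$.

\paragraph{Example 1.} An entrance arc of time $1$ leads to node $1$ of a Braess network with destination $4$. Arcs $(1,2)$ and $(3,4)$ have time $v$, arcs $(1,3)$ and $(2,4)$ have time $1$, and arc $(2,3)$ has time $0$. For $1<s<2$, the PRUE sends $s-1$ along each outer path and $2-s$ along the middle path. Theorem~\ref{thm:exact} applies on compact subintervals. The middle path loses share, so the flow $v$ on each congestible arc solves $1+2v=(1+\kappa)(2+v)$. For small $\kappa$, this gives
\[
\PoSat_\kappa(s)=1+\frac{2\kappa(1+2\kappa)}{(1-\kappa)^2\,s},
\]
and every history pays exactly this price after a short transient.

\paragraph{Example 2.} Connect two stages in series, each consisting of parallel arcs with times $t_1(v)=1+v$ and $t_2(v)=2$. Name the paths $11,12,21,22$, and let $I=[3,4]$. At PRUE each congestible arc carries one unit and $\mu=4$, so $\z_s=(-1/s,-1/s)$. If $f_{11}>0$, a move from $11$ to $22$ relieves both arcs, and $\chi_s(\f)=4/s$. If $f_{11}=0$, twice as many drivers must move, and $\chi_s(\f)=8/s$. By Theorem~\ref{thm:price}, the worst value of $C-C^0$ is $8\kappa+o(\kappa)$.

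There is a history from $f_{12}=f_{21}=f_{22}=1$ that settles at the excess $8\kappa(1+4\kappa)$. There is also a history from $f_{11}=1$, $f_{22}=2$ that uses only these two paths and settles at $4\kappa(1+2\kappa)$. So case (iii) of Theorem~\ref{thm:general} fails without uniqueness.

\section{Worst Cases over All Networks}\label{sec:all}

So far the network was fixed and $\kappa$ was small. We now let the network depend on $\kappa$. Let $\zeta^*(\kappa,n)$ be the supremum of the price of satisficing over all networks and demands, with travel times of degree at most $n$. Put
\[
\rho=1+\kappa,\qquad b(u)=\frac{u^{n+1}}{\rho}-u^n,\qquad R(u)=\frac{u^{n+1}}{1+b(u)}.
\]
On $[\rho,\infty)$, the ratio $b(u)/(u-1)$ increases from $0$ to $\infty$. Let $u^*$ be the point where it equals $1$.

\begin{lemma}\label{lem:universal}
$\zeta^*(\kappa,n)\le\max_{\rho\le u\le u^*}R(u)$.
\end{lemma}

The tight static bound is due to \citet{cks} and \citet{cj}. Appendix~\ref{app:bound} derives it in this form for completeness. Our point is that no adversarial choice of equilibrium is needed to approach it.

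\begin{theorem}\label{thm:universal}
For every $\kappa>0$, $n\ge1$ and $\epsilon>0$, there are a network with travel times of degree at most $n$, a proportional growth of demand on an interval $[s_0,1]$, and a PRUE flow at $s_0$, such that every $\kappa$-history from this flow has $C(\f^\kappa(1))\ge(\zeta^*(\kappa,n)-\epsilon)\,C^0(1)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We adapt the circular network of \citet{cks}. Choose a rational $u=m/l\in(\rho,u^*)$, a number $b\in(b(u),u-1)$, and $\eta>0$. Take a directed cycle with $m+1$ nodes and arc times $(v/l)^n/l$. Each node $i$ sends demand $s$ to its own destination off the cycle. That destination is reached from node $i+m$ by an arc of time $\eta$ and from node $i+l$ by an arc of time $b+\eta$. Call the two resulting paths long and short.

If everyone takes the long path, the two path times are $u(su)^n+\eta$ and $(su)^n+b+\eta$. This flow is a PRUE for small $s=s_0$. For $s\le1$ we have $(u-\rho)(su)^n\le\rho\,b(u)<\rho b$. So (H2) forbids switches to short paths at this flow and near it, and every history keeps all drivers on long paths.

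At $s=1$, sending everyone along the short path is a PRUE, because $1+b\le u$. The ratio of total travel times is $(u^{n+1}+\eta)/(1+b+\eta)$. It tends to $R(u)$ as $\eta\to0$ and $b\to b(u)$. Lemma~\ref{lem:universal} and the continuity of $R$ finish the proof.
\end{proof}

This example concerns a single demand level. We next show that a square-root loss can persist on average. We contrast it with the perception-error model of \citet{cks}, \citet{ks16} and \citet{tk}, in which all drivers optimize with respect to times $\lambda_at_a$. For proportional growth on $[1,2]$ and measurable flows $\g(s)\in\bm F(s)$, define the average price
\[
\mathsf A(\g)=\int_1^2C(\g(s))\frac{\dd s}{s}\bigg/\int_1^2C^0(s)\frac{\dd s}{s}.
\]

\begin{theorem}\label{thm:average}
\leavevmode
\begin{itemize}
\item[(a)] There is an absolute constant $c>0$ such that, for every sufficiently small $\kappa>0$, some network with one origin and affine travel times has $\mathsf A(\f^\kappa)\ge1+c\sqrt\kappa$ for every $\kappa$-history.
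\item[(b)] In any network and for any $\kappa$, fix $\lambda_a\in[\frac1{1+\kappa},1]$ independently of $s$. If each $\g(s)$ is a PRUE for the times $\lambda_at_a$, then $\mathsf A(\g)\le1+2\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
(a) Let $\epsilon=\sqrt\kappa\le1/10$, $\xi=1+\epsilon$ and $M_j=\xi^{-3j}$. Let $N$ be the largest integer with $\xi^{8N+1}\le2$, so that $N\ge1/(20\epsilon)$ for small $\epsilon$. An arc of time $1$ leads from the origin to a hub. Two arcs $a_0,a_1$ of time $v$ lead from the hub to nodes $n_0,n_1$; these indices are read modulo $2$. The OD pairs, with their demands at $s=1$, are as follows.
\begin{itemize}
\item Pair $j\in\{1,\dots,N\}$ has demand $M_{j-2}-M_j$. Its destination is reached from $n_j$ in time $0$, or from the hub by a bypass of time $\xi^{5j}$.
\item Pair $j\in\{N+1,N+2\}$ has demand $M_{j-2}$ and destination $n_j$.
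\item A long-distance pair has demand $\epsilon/2$. Its destination is reached from each of $n_0,n_1$ in time $1/(2\epsilon)$.
\end{itemize}
For every feasible flow with $s\le2$, long-distance paths take at most $4+1/(2\epsilon)$, other paths take at most $4$, and $C\le21$. So no driver accepts a path that is slower than the alternative by $\epsilon$ or more.

Consider any MSatUE at level $s=\xi^{8k+1}$, where $0\le k\le N$. The pairs $j>k$ that can use a given congestible arc have total demand $X=\xi^{5k+1}$ for $a_k$ and $X=\xi^{5k+4}$ for $a_{k+1}$. If the arc flow were below $X$, their bypasses would be unacceptable, and the flow would be at least $X$. So the flow is at least $X$. Then all pairs $j\le k$ use their bypasses, and the flow is at most $X+\epsilon\le\xi X$. Thus $a_k$ has time at most $\xi^{5k+2}$ and $a_{k+1}$ has time at least $\xi^{5k+4}$. All long-distance drivers therefore use $a_k$.

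These drivers must change sides $N$ times. Each change moves a flow of at least $\epsilon/2$ and, by \eqref{eq:saving}, saves at least $\epsilon/2$ per unit. So $S\ge N\epsilon^2/4\ge\epsilon/80$. Theorem~\ref{thm:identity} gives $\int_1^2(C(\f^\kappa)-C^0)\dd s/s\ge\epsilon/80-21\epsilon^2$. The denominator of $\mathsf A$ is at most $21$, which proves (a).

(b) The minimum potential $\Phi_\lambda^0$ for the perceived times lies between $\Phi^0/(1+\kappa)$ and $\Phi^0$. Applying \eqref{eq:envelope} to the perceived times gives
\[
\int_1^2C(\g(s))\frac{\dd s}s\le(1+\kappa)\big(\Phi_\lambda^0(2)-\Phi_\lambda^0(1)\big)\le\Phi^0(2)-\Phi^0(1)+\kappa\Phi^0(2).
\]
By \eqref{eq:envelope}, the denominator of $\mathsf A$ is $\Phi^0(2)-\Phi^0(1)$. This is at least $\Phi^0(2)/2$, since $\Phi(\f/2)\le\Phi(\f)/2$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The worst satisficing equilibrium is usually studied as a precaution. We have shown that, for small thresholds and unique nondegenerate path flows, it is what slow proportional growth produces. In other networks the same holds to first order and on average, among equilibria that keep the current paths acceptable. The first-order price is set by how much rerouting growth requires of rational drivers.

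The results have limits. The range of $\kappa$ covered in Section~\ref{sec:main} depends on the network, and we have not measured it on real networks. Condition (H1) matters: in Example~2, newcomers who all chose path $22$ would keep the network at PRUE. The proofs also use the Beckmann potential, so they do not cover asymmetric travel times.

These limits suggest two directions for future work. One is to determine what is selected when some newcomers are well informed or when the population turns over. The other is to find the quantity, if any, that growth maximizes in asymmetric networks.

\appendix

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

We use the proportional-switch process of \citet{smith} with a threshold, as in \citet{yeyang}. When demand changes at speed $\epsilon$, it reads
\[
\frac{\dd\f}{\dd s}=\Gamma\f+\frac1\epsilon\sum_{p,q}\psi_{pq}(\f)(\e_q-\e_p),\qquad\psi_{pq}(\f)=f_p\big[c_p(\f)-(1+\kappa)c_q(\f)\big]_+ .
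\]
The right side is locally Lipschitz and preserves feasibility, so the solution from the given flow exists on $I$. Let $\psi=\sum_{p,q}\psi_{pq}$, which vanishes exactly at MSatUE flows. We have
\[
\frac{\dd\Phi(\f)}{\dd s}\le\bc(\f)^\top\Gamma\f-\frac{\kappa c_{\min}}{\epsilon}\,\psi(\f).
\]
Hence $\epsilon^{-1}\int_I\psi\dd s$ is bounded as $\epsilon\to0$.

Introduce the clock $\tau=s-s_0+\epsilon^{-1}\int_{s_0}^s\psi\dd s'$, and put $\sigma_{pq}=\dot s\,\psi_{pq}/\epsilon$. Extend the curves by constants to a common bounded interval. They satisfy (H1) and $\dot s+\sum\sigma_{pq}\le1$. Along a subsequence, $(s,\f)$ converges uniformly, and $(\dot s,\sigma_{pq})$ converges weak-$*$ in $L^\infty$. The limit satisfies (H1), together with
\[
\int\sigma_{pq}\big[(1+\kappa)c_q(\f)-c_p(\f)\big]_+\dd\tau=0,\qquad\int\dot s\,\psi(\f)\dd\tau=0 .
\]
The first equation is (H2). By the second, $s$ is constant near any time at which $\psi(\f)>0$. Such a time is not the first visit to a level $s>s_0$, and the initial flow is an MSatUE by assumption. This proves (H3). We stop the curve when it reaches $s_1$. \qed

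\section{Proof of Lemma~\ref{lem:universal}}\label{app:bound}

Let $u_0=(n+1)^{1/n}$. \citet{cks} bound the ratio of the cost of a $\kappa$-MSatUE to that of any feasible flow \citep[see also][Lemma~5]{tk}. Their bound is $\rho^{n+1}=R(\rho)$ if $u_0\le\rho$, and
\[
\Big(\frac1\rho-\frac{n}{(n+1)^{(n+1)/n}}\Big)^{-1}=R(u_0)
\]
otherwise. This proves the lemma when $u_0\le u^*$.

Now let $u=u^*<u_0$. Then $R(u)=u^n$ and $\rho=u^{n+1}/(u^n+u-1)$. Put
\[
D=u^n-1+n(u-1),\qquad\alpha=\frac{n(u^n+u-1)}D,\qquad\beta=\frac{u^n(n+1-u^n)}D .
\]
These numbers are positive, with $\alpha\rho=\beta+u^n$ and $\alpha-1-\beta=(u^n-1)^2/D$. We claim that, for $x,y\ge0$ and $0\le m\le n$,
\begin{equation}\label{eq:dual}
y^{m+1}-u^nx^{m+1}\le\alpha y^m(y-\rho x)+\beta x^m(x-y).
\end{equation}
By homogeneity and continuity we may take $x=1$. The claim becomes
\[
\phi_m(y):=y^m\big((\alpha-1)y-\alpha\rho\big)+\alpha\rho-\beta y\ge0 .
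\]
We have $\phi_0(y)=(\alpha-1-\beta)y\ge0$. Substitution gives $\phi_n(u)=\phi_n'(u)=0$. The coefficients of $\phi_n$ change sign twice, so by Descartes' rule this root is exactly double and there is no other positive root. Since $\phi_n(0)>0$, we get $\phi_n\ge0$. As $y^m$ lies between $1$ and $y^n$, the value $\phi_m(y)$ lies between $\phi_0(y)$ and $\phi_n(y)$. This proves \eqref{eq:dual}.

Let $\f$ be a PRUE and $\g$ a $\kappa$-MSatUE. Apply \eqref{eq:dual} with $x=v_a(\f)$ and $y=v_a(\g)$, multiply by the coefficient of $v^m$ in $t_a$, and sum over $a$ and $m$. We obtain
\[
C(\g)-u^nC(\f)\le\alpha\,\bc(\g)^\top(\g-\rho\f)+\beta\,\bc(\f)^\top(\f-\g).
\]
Both terms on the right are nonpositive by the equilibrium conditions. \qed

\end{document}
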